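# Exact Surplus Transfers Make STV Strategy Hard for a Fixed Number of Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

How far is a candidate from winning a Single Transferable Vote (STV) election? The question is known to be hard when there are many candidates, so algorithms for it shrink the field and search the remaining round-by-round outcomes. We show that multi-winner STV has a second source of hardness, which survives in a small field. We consider weighted inclusive Gregory transfers, computed exactly, with ballot counts written in binary. With six candidates and four seats, deciding whether $B$ added ballots can elect a given candidate is NP-complete, even if the outcome of every round is prescribed. Deciding whether the margin of victory is at most $B$ is also NP-complete. With four candidates and two seats, vote addition and margin computation are already at least as hard as integer factoring, and NP-hard under randomized reductions. For some fixed number of candidates and seats, it is *undecidable* whether a candidate can be elected by adding single-choice ballots for rivals. On the positive side, if arbitrary ballots (including empty ones) may be added, a strategy within $O(n^8)$ ballots of optimal can be found in fixed-parameter time in the number $n$ of candidates.

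## 1 Introduction

The Single Transferable Vote (STV) is the multi-winner form of Ranked Choice Voting. A candidate who reaches a quota is elected, and that candidate's ballots move on to later preferences at a reduced value. When nobody has a quota, the weakest candidate is eliminated, and those ballots move on with no reduction. Campaigns want to know how many new voters would elect a given candidate. Auditors want to know how many altered ballots would change the result.

Deshpande, Garg and Jacobson [7] give a framework for the first question. They discard irrelevant candidates, list the remaining *structures* (round-by-round outcomes), and reach each structure by a greedy allocation of new ballots. They also find that a candidate's cheapest strategy may be to boost a rival. Their approach reflects a common view that the difficulty of STV lies in the number of structures. Is the problem easy once few candidates remain? Can we always tell whether boosting rivals would work?

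Table 1 shows why the answers are not obvious.

| Ballot | $[w,p]$ | $[w,c]$ | $[p,z]$ | $[c,z]$ | $[z,p]$ |
|---|---|---|---|---|---|
| Voters | 1 | 36 | 22 | 17 | 23 |

*Table 1: A two-seat election won by $w$ and $z$. Ties are broken against $z$.*

Candidate $p$ wins only if $z$ is eliminated first, so both $p$ and $c$ must reach 23 votes. Five new ballots make the quota 35. Giving them directly to $p$ and $c$ fails: after the surplus of $w$ is transferred, these candidates have $22\frac{2}{37}$ and $18\frac{35}{37}$ votes and need six more ballots between them. But five ballots $[w,p]$ succeed. They give $w$ a tally of 42, each ballot moves on at value $1/6$, and $p$ and $c$ both land on 23. The optimal strategy supports a candidate who has already won, and it works because the surplus 7 *divides* the quota 35.

We show that this dependence on number theory is intrinsic. Throughout, transfers are computed exactly, as in [7], and a profile is given by its distinct ballots and their counts in binary. Our contributions are as follows.

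**Hardness with few candidates.** With two seats and four candidates, optimal vote addition and the margin of victory are at least as hard as factoring, and NP-hard under randomized reductions (Theorem 3.1). Vote addition is easy with fewer candidates or seats (Proposition 3.2). With four seats and six candidates, both problems are NP-complete regardless of tie-breaking, and so is reaching one prescribed structure (Theorem 3.3). Thus the polynomial-time optimality claim of [7, Theorem 3.1] fails for multi-winner elections unless P = NP. We do not contest its single-winner case.

**Undecidability.** For some fixed number of candidates and seats, no algorithm decides whether a candidate can be elected by adding single-choice ballots for rivals, with no limit on their number (Theorem 4.1). When such a strategy exists, its size has no computable bound.

**An algorithm for unrestricted additions.** If arbitrary ballots may be added, including empty ones, we find a winning strategy with at most $41n^8$ more ballots than necessary (Theorem 5.1). The time is a function of $n$ times a polynomial in the input length. The error does not depend on the number of voters.

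Together, these results describe what a small field buys. It permits unrestricted optimization up to a bounded number of ballots. It does not permit efficient exact optimization unless P = NP, and a bounded field does not even make the boosting question decidable.

### 1.1 Related literature

With an unbounded number of candidates, manipulating single-winner STV and computing its margin are NP-hard [3, 19]. Hillebrand et al. [11] recently showed that the margin is hard to approximate within a factor $N^{1-\varepsilon}$ for $N$ voters, again with a growing field. Conitzer, Sandholm and Lang [6] prove hardness for three candidates, but their voters have indivisible weights. Our voters are unweighted, and identical voters can be treated separately.

For unweighted voters and a fixed field, the standard results are positive. The outcome of a typical rule is described by linear inequalities, so Lenstra's algorithm [13] applies even with binary counts [9]. Fitzsimmons and Hemaspaandra [10] study this encoding systematically. They report finding no natural election problem that is polynomial when ballots are listed individually and hard when they are counted. Theorem 3.3 gives such problems, since with six candidates and listed ballots they are polynomial by enumeration.

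Closest to our setting are the algorithms of [7] and their extension [8], together with work on margins. Magrino et al. [14] use integer linear programs in the single-winner case. Blom et al. [4, 5] use mixed-integer nonlinear programs for STV. Our results show that this nonlinearity causes hardness by itself.

We use two known hard problems. One is the quadratic congruence problem of Manders and Adleman [15]. The other asks for a divisor in an interval; Arora and Barak [2, notes to Chapter 2] attribute its hardness to Alon and Kilian. Our use of strict inequalities to simulate an equation is in the spirit of Mnëv's universality theorem [17]. Solving a divisible relaxation and rounding it is the approach taken in [20] for scoring rules.

## 2 Model

### 2.1 Notation and framework

There are $n$ candidates and $k<n$ seats. A *ballot* is a list of distinct candidates, possibly partial or empty. A *profile* $V$ gives the multiplicity of each ballot. We write $N=|V|$ for the number of ballots and $F_a$ for the number with first choice $a$. The Droop quota is
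$$Q=\lfloor N/(k+1)\rfloor+1.$$

**Defining STV.** We use the rule of [7, 8]. Initially all candidates are active and all ballots have weight 1. A ballot sits with its first active candidate and is *exhausted* if it has none. A candidate's *tally* is the total weight sitting with it. Each round makes one candidate inactive.

1. If some tally is at least $Q$, the candidate with the largest tally $T$ *wins the round*. The weights of its ballots are multiplied by the *transfer value* $\tau=1-Q/T$. Thus it keeps $Q$ and passes on the *surplus* $T-Q$.
2. Otherwise, the candidate with the smallest tally is *eliminated*.

Ties follow a fixed priority order, in which higher priority wins earlier and is eliminated later. The count stops after $k$ wins, or after $n-k$ eliminations. In the first case the $k$ round winners are elected. In the second, everyone not eliminated is elected. The *structure* of the count records who leaves in each round and how.

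The text of [7] omits the floor in $Q$, while its examples and [8] include it. Remark A.3 extends Theorem 3.3 to the version without the floor.

### 2.2 Strategy problems

Added ballots count toward the quota. All numbers are in binary.

- **Vote Addition.** Given $V$, a candidate $p$ and a budget $B$, can $p$ be elected by adding at most $B$ ballots?
- **Structure Addition.** Given $V$, a structure and $B$, can the structure be reached by adding at most $B$ ballots?
- **Margin.** Given $V$ and $B$, can the elected set be changed by replacing at most $B$ ballots with others?
- **Boosting.** Given $V$ and $p$, can $p$ be elected by adding any number of single-choice ballots $[a]$ with $a\ne p$?

For fixed $n$, the first three problems are in NP. There are boundedly many possible ballots, and a count takes boundedly many rational operations.

## 3 Hardness of Optimal Strategies

Both reductions have the shape of Table 1. There are $k-1$ *leaders*, who are certain to be elected. Three candidates $p,c,z$ compete for the last seat, and $p$ takes it exactly when $z$ is eliminated first. The budget is just large enough to lift both $p$ and $c$ to the level of $z$. A successful strategy must therefore make the fractional transfers come out almost exactly right.

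### 3.1 Two seats and four candidates

**Theorem 3.1.** *Fix $n=4$ and $k=2$. Vote Addition and Margin are NP-hard under zero-error randomized reductions running in expected polynomial time. Integer factoring reduces to each of them in deterministic polynomial time.*

*Proof sketch.* Candidate $p$ is one vote short and receives a positive share of the leader's surplus. As nothing may be wasted, that share must be exactly one vote. If the surplus is $g$ and $u$ of the leader's ballots pass to $p$, this says $ug/(Q+g)=1$, or $(u-1)g=Q$. The budget and the existing ballots confine $g$ to any chosen interval in a wide range. A winning strategy is thus a divisor of $Q$ in that interval. See Appendix A.2 for the full proof. ∎

For Vote Addition, neither parameter can be lowered.

**Proposition 3.2.** *Vote Addition is solvable in polynomial time for $k=1$ and any fixed $n$, and for $n=3$, $k=2$.*

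The proof is in Appendix A.3.

### 3.2 NP-completeness without ties

The preceding reduction uses randomness and an exact tie. Two more leaders remove both features.

**Theorem 3.3.** *Fix $n=6$ and $k=4$. Vote Addition, Structure Addition and Margin are NP-complete, even for profiles with ten distinct ballots. The reduction is valid however ties are broken.*

*Proof sketch.* We expand the tally of $p$ in powers of $1/Q$. Sending $2x$ ballots through the first leader changes it by about $x-2x^2/Q$. Sending $y$ ballots through the second changes it by about $2by/Q$, where we choose $b$. Direct ballots can compensate only for the integer term. The third leader places the target for $p$ in a window of width about $2/Q$, which is hit exactly when $x^2-by=a$. See Appendix A.4 for the full proof. ∎

In particular, unless P = NP, none of these problems can be solved in time $f(n)$ times a polynomial in the input length, for any function $f$. The greedy allocation of [7] misses the possibility of dividing whole ballots among candidates by routing them through a winner.

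## 4 Undecidability of Boosting Rivals

A candidate can always win with enough ballots for itself. We now consider a campaign that adds only single-choice ballots for others, like the strategy found for Ramaswamy in the case study of [7].

**Theorem 4.1.** *There are constants $n$ and $k$ for which Boosting is undecidable. For these constants, no computable function of $|V|$ bounds the size of a smallest successful strategy on all yes-instances.*

*Proof sketch.* Boosting the leaders lets the campaign choose their transfer values. An existing ballot that passes through several leaders multiplies these values, so the tallies of the other candidates are polynomials in them. We arrange that $p$ is elected exactly when a chosen system of strict polynomial inequalities holds.

Real solvability of such a system is decidable, so we also need access to integers. We force one leader to win before another, although the second has the larger tally when its turn comes. Only one ballot passes between them, which determines the difference of their tallies. Using this difference as a unit, we express differences of other ballot counts as rational functions of the transfer values. The inequalities then require these integers to solve a Diophantine equation. See Appendix B for the full proof. ∎

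## 5 Algorithmic Framework

We return to unrestricted additions. Let $\mathrm{OPT}$ be the least number of added ballots that elects $p$. As in [7], a strategy may use empty ballots to raise the quota.

**Theorem 5.1.** *There is an algorithm that, given $V$, $k$ and $p$, finds at most $\mathrm{OPT}+41n^8$ ballots whose addition elects $p$. Its running time is $f(n)$ times a fixed polynomial in the input length, for a computable function $f$.*

*Proof sketch.* With divisible ballots, each structure is described by polynomial inequalities in boundedly many real variables. A real solution can be rounded if every comparison in the count has some slack, because surplus transfers do not amplify errors.

The main step is to create that slack cheaply. Helping a winner increases its surplus, which may flow to the wrong candidate. We therefore raise the quota together with the winners' tallies. This dilutes the existing ballots and puts part of each large surplus under the campaign's control. See Appendix C for the full proof. ∎

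## 6 Conclusion

Multi-winner STV is hard for an arithmetic reason as well as a combinatorial one. One surplus transfer suffices to encode factoring, three give NP-completeness, and a fixed number encode Hilbert's tenth problem.

These are worst-case results about the exact rule, and the instances have very large electorates. They do not apply to statutes that round transfer values to a fixed precision, and they are consistent with the simple behavior observed in real elections [8]. Theorem 4.1 also uses the convention of [7] that a candidate above the quota receives transfers until its own round.

Three questions remain. Is the four-candidate problem NP-hard under deterministic reductions? How few seats make Boosting undecidable? How small can the error in Theorem 5.1 be made?

## Appendix A. Hardness of Optimal Strategies: Details

In this appendix, $Q$ is the quota when the whole budget is used, and $q$ is the quota of the profile under discussion. We write $t(a)$ for the tally of $a$ at the start of the first elimination round, and $x^+=\max(x,0)$.

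### A.1 The contest for the last seat

**Lemma A.1.** *Let $k\le4$, and let the candidates be $k-1$ leaders together with $p,c,z$. Suppose each leader has at least $0.99q$ first choices, and each of $[p,z]$, $[c,z]$, $[z,p]$ occurs at least $0.65q$ times. Then the first elimination occurs with $p,c,z$ all active and removes one of them. All leaders are elected. The last seat goes to $p$ if $z$ is eliminated first, and to $z$ otherwise.*

*Proof.* As long as no leader has been eliminated, each holds at least $0.99q$ or has won and kept $q$. Since $N<(k+1)q$, all other weight totals less than $2.03q$. While $p,c,z$ are all active, each therefore holds less than $0.73q$. None of them wins a round during this time, and the first elimination removes one of them.

Let $y=p$ if $z$ is removed, and $y=z$ otherwise. Let $y'$ be the other survivor of the three. Now $y$ holds at least $1.3q$, so it wins before any further elimination, with transfer value at least $3/13$. Until then, $y'$ holds less than $0.73q$.

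When $y$ wins, at least $0.65q$ of its ballots of weight 1 exhaust: the ballots $[c,z]$ if $c$ was eliminated, and $[p,z]$ otherwise. They carry away at least $0.15q$. Hence $y'$ never holds more than $2.03q-q-0.15q=0.88q$. It cannot win a round. If a second elimination occurs, it removes $y'$ and ends the count. ∎

### A.2 Proof of Theorem 3.1

Call a triple of integers $(Q,L,U)$ *regular* if $3\nmid Q$ and $\sqrt Q<L\le U\le Q/1000$. Given such a triple, put
$$\theta=\lfloor 2Q/3\rfloor,\qquad s=L-\lfloor Q/L\rfloor\ge1,\qquad B=U-s\ge1.$$
Let $V$ be the following profile, with the candidates named so that $z$ has lowest priority.

| $[w,p]$ | $[w,c]$ | $[p,z]$ | $[c,z]$ | $[z,p]$ |
|---|---|---|---|---|
| $1$ | $Q+s-1$ | $\theta-1$ | $\theta-U+1$ | $\theta$ |

Then $|V|+B=Q+3\theta\in\{3Q-2,3Q-1\}$, so a profile of this size has quota $Q$. Let $V^*$ be $V$ with $B$ more ballots $[z,p]$.

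**Lemma A.2.** *The following are equivalent:*

1. *$Q$ has a divisor in $[L,U]$.*
2. *Adding at most $B$ ballots to $V$ can elect $p$.*
3. *Replacing at most $B$ ballots of $V^*$ can change its elected set.*

*Proof.* Every profile arising in (2) or (3) has $q\le Q$ and $F_w\ge Q-U$. It also has at least $\theta-2U$ copies of each of the last three ballots. So Lemma A.1 applies. Define
$$\Phi=F_p+F_c+(F_w-q)^+-2F_z.$$
Since $t(p)+t(c)-2t(z)\le\Phi$, electing $p$ requires $\Phi\ge0$.

We also use the function $h(g)=Q+g-1-Q/g$. It is strictly increasing for $g>0$, and $\lceil h(L)\rceil=Q+s-1$.

*(1) implies (2).* Let $g\in[L,U]$ divide $Q$. Add $Q/g$ ballots $[w,p]$, then $h(g)-\lceil h(L)\rceil$ ballots $[w,c]$, and $U-g$ ballots $[c]$. These total $B$. Candidate $w$ wins with tally $Q+g$ and passes
$$\Big(1+\frac Qg\Big)\frac{g}{Q+g}=1$$
to $p$, and $g-1$ to $c$. Thus $t(p)=t(c)=t(z)=\theta$. Candidate $z$ is eliminated, and $p$ is elected.

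*(2) implies (1).* Suppose $B-d$ ballots are added. Then $\Phi\le-d+(Q-q)$. If $d\ge1$, then $Q-q\le d-1$, because $|V|+B\ge3Q-2$. This would give $\Phi<0$. Hence $d=0$ and $q=Q$.

Candidate $w$ wins round 1 with tally $Q+g$, where $s\le g\le U$. At most $3\theta$ remains for $p,c,z$. Since $t(p),t(c)\ge t(z)\ge\theta$, we get $t(p)=\theta$.

Let $u\ge1$ ballots pass from $w$ to $p$, and let $\gamma$ added ballots rank $p$ first. Then $\gamma+ug/(Q+g)=1$. So $\gamma=0$ and $(u-1)g=Q$, which shows that $g$ divides $Q$. The other $Q+g-u=h(g)$ ballots of $w$ include all the original ballots $[w,c]$. Therefore $h(g)\ge h(L)$ and $g\ge L$.

*(2) is equivalent to (3).* The profile $V^*$ has $\Phi=-3B$, so it elects $w$ and $z$. By Lemma A.1, changing the result means electing $p$. One replacement raises $\Phi$ by at most 3, and by at most 1 unless the replaced ballot is $[z,p]$. A successful change must therefore replace exactly $B$ ballots $[z,p]$, which produces $V$ plus $B$ ballots. Conversely, a successful addition to $V$ has exactly $B$ ballots and can be obtained in this way. ∎

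**Factoring.** It suffices to split a composite $Q$ that is not a square and has no prime factor below 1000. Its largest proper divisor lies in $(\sqrt Q,Q/1000]$. Binary search with regular triples finds a divisor in this range.

**NP-hardness.** We give the known encoding of Subset Sum by primes, in a form that produces regular triples. Take nonnegative integers $a_1,\dots,a_r$ with sum $A$, and a target $a\le A$. Append $r+1$ zeros. The question becomes whether exactly $r+1$ of the $2r+1$ numbers sum to $a$.

Let $Y=C(r+A)^2$ for a large even constant $C$, and put $x_i=Y^6+a_iY^5$. By Ingham's theorem [12], the interval $[x,x+x^{2/3}]$ contains $(1+o(1))x^{2/3}/\ln x$ primes. Sampling and primality testing [1] therefore find distinct primes $P_i\in[x_i,x_i+x_i^{2/3}]$ in expected polynomial time.

We have $0\le P_i/Y^6-1-a_i/Y\le2/Y^2$. Hence every index set $I$ satisfies
$$\prod_{i\in I}P_i=Y^{6|I|}\Big(1+\frac{\sum_{i\in I}a_i+\varepsilon_I}{Y}\Big),\qquad 0\le\varepsilon_I=O\Big(\frac{(r+A)^2}{Y}\Big)<\frac12.$$
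Set
$$Q=\prod_iP_i,\qquad L=Y^{6(r+1)}\Big(1+\frac aY\Big),\qquad U=Y^{6(r+1)}\Big(1+\frac{a+1/2}{Y}\Big).$$
The triple is regular. The divisor indexed by $I$ lies in $[L,U]$ exactly when $|I|=r+1$ and $\sum_{i\in I}a_i=a$. Lemma A.2 completes the proof. ∎

### A.3 Proof of Proposition 3.2

For $k=1$ the count stops at the first win, so no transfer value is used. Each structure is described by linear inequalities in the quota and boundedly many integer multiplicities. Lenstra's algorithm [13] solves these programs in polynomial time.

Now let $k=2$, with candidates $p,u,v$. Fix the number $b$ of added ballots, and hence the quota $q$. We claim that if $b$ ballots $[p]$ fail, then every strategy of size $b$ fails. Failure implies $F_p+b<q$, where $F$ refers to the original profile. There are three cases.

- If $F_u,F_v\ge q$, both rivals are elected under every strategy.
- If $F_u,F_v<q$, a tally of $F_p+b$ loses to both $F_u$ and $F_v$, taking priority into account. Under any strategy, $p$ holds at most $F_p+b$ before the first elimination, so it is not elected.
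- Suppose $F_u\ge q>F_v$. If a strategy makes $v$ win first, both rivals are elected. Otherwise $u$ wins first, with a transfer value at least as large as under the ballots $[p]$. The original ballots then give at least as much to $v$ and lose at least as much to exhaustion. So $p$ has no more, and $v$ has no less.

It remains to find the least $b$ for which the ballots $[p]$ succeed. Within each residue class of $b$ modulo 3, the quota is affine in $b$. So is the transfer value of a rival who wins round 1. All comparisons that decide whether $p$ is elected are therefore linear in $b$. ∎

### A.4 Proof of Theorem 3.3

Manders and Adleman [15] proved the following problem NP-complete: given natural numbers $a,b,H$, is there an integer $0\le x\le H$ with $x^2\equiv a\pmod b$? We may assume $0\le a<b$ and $H\ge1$.

Let $B=H^2+2H$ and $S=CbB^2$, where $C$ is a large absolute integer constant. Let $Q$ be the least power of 4 above $S^5$, and put
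$$\theta=(2Q-2)/3,\qquad J=2S^2+2bS-2a.$$
Constants in $O(\cdot)$ are absolute and independent of $C$. The profile $V$ is as follows.

| First choice | Ballots | Total |
|---|---|---|
| $w_1$ | $Q/2+2S$ of $[w_1,p]$, and $Q/2$ of $[w_1,c]$ | $Q+2S$ |
| $w_2$ | $2b$ of $[w_2,p]$, and the rest $[w_2,c]$ | $Q+S$ |
| $w_3$ | $J-1$ of $[w_3,z]$, $2J$ of $[w_3,c]$, and the rest $[w_3]$ | $Q+1$ |
| $p$ | $[p,z]$ | $\theta-S-H$ |
| $c$ | $[c,z]$ | $\theta-2S-B+H$ |
| $z$ | $[z,p]$ | $\theta$ |

Here $|V|+B=5Q-1$, which gives quota $Q$. Let $V^*$ be $V$ with $B$ more ballots $[z,p]$. Lemma A.1 applies after adding at most $B$ ballots to $V$, or replacing at most $B$ ballots of $V^*$.

**Step 1: no ballot can be wasted.** For any such profile, define the integer
$$\Phi=F_p+F_c+(F_{w_1}-q)^++(F_{w_2}-q)^+-2F_z.$$
If $w_3$ wins before the first elimination, its surplus is at most $\sum_i(F_{w_i}-q)^+=O(S)$. At most $3J+B$ of its ballots name a later candidate. It therefore passes weight $O(S^3/Q)<1/2$ to other candidates. It follows that
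$$t(p)+t(c)-2t(z)<\Phi+\tfrac12,$$
so electing $p$ requires $\Phi\ge0$.

If $B-d$ ballots are added to $V$, then $q=Q-\lfloor d/5\rfloor$ and $\Phi\le-d+2\lfloor d/5\rfloor$. Each added ballot that does not begin with $p,c,w_1$ or $w_2$ lowers this bound by at least one. A successful strategy thus has exactly $B$ ballots, all beginning with one of these four candidates.

Also $\Phi=-3B$ for $V^*$. Exactly as in Lemma A.2, $(V^*,B)$ is a yes-instance of Margin if and only if $(V,p,B)$ is a yes-instance of Vote Addition.

**Step 2: the tallies.** Consider any $B$ added ballots of the form just described. Let $\beta_1,\beta_2,\gamma$ be the numbers beginning with $w_1,w_2,p$. The first three rounds are won by $w_1,w_2,w_3$, in that order and without ties.

Only added ballots can move between leaders, and their total weight when they do is $O(S^2/Q)$. The surplus of $w_1$ is exactly $2S+\beta_1$. Up to errors $O(S^2/Q^2)$, the transfer values are
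$$\tau_1=\frac{2S+\beta_1}{Q},\qquad \tau_2=\frac{S+\beta_2}{Q},\qquad \tau_3=\frac1Q.$$
The original ballots $[w_1,p]$ give $p$ exactly
$$\Big(\frac Q2+2S\Big)\frac{2S+\beta_1}{Q+2S+\beta_1}=S+\frac{\beta_1}{2}+\frac{4S^2-\beta_1^2}{2(Q+2S+\beta_1)}.$$

For $i=1,2$, let $\alpha_i$ count the added ballots that reach $p$ after being reweighted by $w_i$ alone. A ballot reweighted more than once has weight $O(S^2/Q^2)$. Summing all contributions gives
$$t(p)=\theta+\Big(\gamma+\frac{\beta_1}{2}-H\Big)+\frac{J+R}{Q}+O\Big(\frac{S^4}{Q^2}\Big),\tag{1}$$
where
$$R=\alpha_1(2S+\beta_1)+\alpha_2(S+\beta_2)+2b\beta_2+2a-\beta_1^2/2.$$
Conservation of weight also gives
$$t(z)\ge\theta+(J-1)\tau_3,\qquad t(p)+t(c)\le2\theta+2J\tau_3.\tag{2}$$

**Step 3: a strategy gives a solution.** If $p$ is elected, then $t(p),t(c)\ge t(z)$. By (2), $|t(p)-\theta-J\tau_3|\le\tau_3$. Multiplying by $Q$ and using (1),
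$$\big|Q(\gamma+\beta_1/2-H)+R\big|\le1+O(S^4/Q)<2.$$
Since $|R|=O(S^2)$, the half-integer $\gamma+\beta_1/2-H$ is zero. Hence $\beta_1=2x$ for an integer $0\le x\le H$, and $|R|<2$.

If $\alpha_1+\alpha_2\ge1$, then $R\ge S-B^2/2>2$. So $\alpha_1=\alpha_2=0$, and $R=2(b\beta_2+a-x^2)$ is an even integer. It must vanish, giving $x^2\equiv a\pmod b$.

**Step 4: a solution gives a strategy.** Given a solution $x$, let $y=(x^2-a)/b$, so that $0\le y\le H^2$. Add $2x$ ballots $[w_1,c]$, $y$ ballots $[w_2,c]$ and $H-x$ ballots $[p]$. These number at most $B$. Use the rest of the budget on ballots $[c]$.

Now $R=0$, and both relations in (2) are equalities. Up to errors $O(S^4/Q^2)$,
$$t(p)=t(c)=\theta+J/Q,\qquad t(z)=\theta+(J-1)/Q.$$
So $z$ is strictly lowest and is eliminated, after which $p$ wins a round.

Every yes-instance therefore reaches the same structure: $w_1,w_2,w_3$ win, $z$ is eliminated, and $p$ wins. In a no-instance, $p$ cannot be elected at all. This proves hardness of all three problems. Step 3 uses only weak inequalities and Step 4 produces no relevant tie, so tie-breaking plays no role. ∎

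**Remark A.3.** For the quota $1+N/(k+1)$ without the floor, take $Q$ to be the least multiple of 6 above $S^5$, and $\theta=2Q/3-2$. Then $|V|+B=5Q-5$, which gives quota $Q$. Withholding $d\ge1$ ballots gives $\Phi\le-3d/5<-1/2$, so it still fails. The rest of the proof is unchanged.

## Appendix B. Undecidability of Boosting Rivals: Details

We use the Davis–Putnam–Robinson–Matiyasevich theorem [16] in the following form. There is an integer polynomial $D(e,y_1,\dots,y_r)$ for which it is undecidable, given $e\in\mathbb N$, whether $D(e,y)=0$ has a solution in positive integers.

### B.1 Turning inequalities into an election

There will be $k-1$ leaders. Consider the moment just before the first round that is not won by a leader. Let $\sigma$ be a list of distinct leaders, and consider a ballot consisting of $\sigma$ followed by a non-leader. Write $\omega(\sigma)$ for its weight at that moment if it has reached the non-leader, and put $\omega(\sigma)=0$ otherwise. In particular, $\omega(\emptyset)=1$.

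A *test* is an inequality $\sum_\sigma\lambda_\sigma\omega(\sigma)>0$ with integer coefficients. Rational coefficients can be scaled to integers.

Given $h$ tests with coefficients $\lambda_{i,\sigma}$, take the non-leaders to be $p,d_1,\dots,d_h$, so that $n=k+h$. Let $\Lambda\ge1$ bound the absolute values of all coefficients. For each list $\sigma$ occurring in a test, include $\Lambda$ ballots $[\sigma,p]$ and, for each $i$, include $\Lambda-\lambda_{i,\sigma}$ ballots $[\sigma,d_i]$.

Let $K$ be the number of ballots naming $p$. Give each leader $(k+1)K$ single-choice ballots. We also allow further ballots naming only leaders. Candidate $p$ has lowest priority.

**Lemma B.1.** *If a boosting strategy elects $p$, all tests hold. If it boosts only leaders and all tests hold, it elects $p$.*

*Proof.* The tally of $p$ never exceeds $K$. This is less than the quota and less than the tally of any active leader. So $p$ never wins a round, and no leader is eliminated before $p$. Hence $p$ is elected exactly when $d_1,\dots,d_h$ are all eliminated before it.

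Each $d_i$ is last on every ballot naming it, so its elimination changes no other tally. Thus $p$ is elected exactly when every $d_i$ has a strictly smaller tally than $p$ at the moment defining $\omega$. The difference of these tallies is the left side of test $i$, minus the number of added ballots $[d_i]$. ∎

### B.2 The tests

Let $\ell$ bound the degree of $D^2$ in each $y_j$, and put $s=6r\ell$. The leaders are:

- the *sources* $u_0,u_1,\dots,u_r,v$;
- the *copies* $g_1,\dots,g_s$;
- one *filler*.

Thus $k=r+s+4$. Name the candidates so that $u_0$ has higher priority than $v$. Include one extra ballot $[u_0,v]$ in the profile.

A list is *admissible* if it consists of at most one source followed by copies in increasing order of index. For a leader $a$ that wins a round, write $T_a$ and $\tau_a$ for its winning tally and transfer value. We abbreviate the subscript $u_j$ to $j$.

**Group 1: products.** Impose $\omega(a)>0$ for each source or copy $a$. Impose $\omega(a)>\omega(a,g)$ for each admissible pair $(a,g)$.

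The first tests say that each such $a$ has won, with $\omega(a)=\tau_a\in(0,1)$. If $g$ had won before $a$, a ballot leaving $a$ would skip $g$, giving $\omega(a,g)=\omega(a)$. So $a$ wins before $g$. Consequently
$$\omega(\sigma)=\prod_{a\in\sigma}\tau_a\qquad\text{for every admissible }\sigma.$$
We may now use as a test any strict rational polynomial inequality whose monomials are products of distinct copy variables and at most one source variable.

**Group 2: integers.** Impose
$$\tau_0<\tfrac12,\qquad 2\omega(v,u_0)>\omega(v),\qquad \tau_v>\tau_0,\qquad \tau_j>\tau_0\quad(1\le j\le r).$$
The list $(v,u_0)$ is the only inadmissible list used in any test.

If $v$ won before $u_0$, we would have $\omega(v,u_0)=\tau_v\tau_0<\omega(v)/2$. So $u_0$ wins before $v$, and ballots beginning with $(v,u_0)$ skip $u_0$. The only transfer into any source is therefore the single ballot $[u_0,v]$.

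It follows that $T_0,\dots,T_r$ are integers and $T_v=F_v+\tau_0$, where $F_v$ includes added ballots. Since $u_0$ wins before $v$, we have $F_v\le T_0$. Since $\tau_v>\tau_0$, we have $T_v>T_0$. As $0<\tau_0<1$, these force $F_v=T_0$, and so
$$T_v-T_0=\tau_0.$$

Define the positive integers $y_j=T_j-T_0$. For every source $a$, the formula $\tau_a=1-Q/T_a$ gives
$$T_a-T_0=T_0\,\frac{\tau_a-\tau_0}{1-\tau_a}.$$
Dividing this identity for $u_j$ by the one for $v$ yields
$$y_j=\tau_0\cdot\frac{1-\tau_v}{1-\tau_j}\cdot\frac{\tau_j-\tau_0}{\tau_v-\tau_0}.\tag{3}$$
Call the three factors $R_{j1},R_{j2},R_{j3}$. Each is a ratio of affine functions of the source variables. The tests so far make every numerator and denominator positive.

**Group 3: one-sided copies.** Put $\tau^*=1/(2k)$. Choose disjoint open intervals $(a_g,b_g)\subset(0,\tau^*)$ with rational endpoints, one for each copy, decreasing with the index of the copy. Impose $a_g<\tau_g<b_g$, and define
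$$Z_g=\frac{\tau_g-a_g}{b_g-\tau_g}.$$
As $\tau_g$ ranges over its interval, $Z_g$ ranges over $(0,\infty)$.

Assign $\ell$ *upper* copies and $\ell$ *lower* copies to each of the $3r$ factors $R$. Impose $Z_g>R$ for its upper copies and $Z_g<R$ for its lower copies. After clearing the positive denominators, each monomial contains at most one source variable and one copy variable. These are therefore tests.

**Group 4: the equation.** Write $D(e,y)^2=P^+(y)-P^-(y)$, where both polynomials have nonnegative coefficients and degree at most $\ell$ in each variable. Substitute $y_j=R_{j1}R_{j2}R_{j3}$.

In $P^+$, replace each power $R^i$ by the product of $Z_g$ over the first $i$ upper copies of $R$. In $P^-$, do the same with lower copies. This gives multilinear polynomials $\widetilde P^+(Z)$ and $\widetilde P^-(Z)$. Impose
$$\widetilde P^+(Z)<\widetilde P^-(Z)+1.\tag{4}$$
Multiplying by $\prod_g(b_g-\tau_g)$ makes this multilinear in the copy variables, so it is a test.

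The numbers of leaders and tests do not depend on $e$. Hence $n$ and $k$ are constants, and the profile is computable from $e$.

### B.3 Proof of Theorem 4.1

Suppose a boosting strategy elects $p$. By Lemma B.1 all tests hold. By Group 3 and the nonnegativity of the coefficients, the positive integers in (3) satisfy
$$P^+(y)\le\widetilde P^+(Z)<\widetilde P^-(Z)+1\le P^-(y)+1.$$
Thus $D(e,y)^2<1$, and so $D(e,y)=0$.

Conversely, let $y$ be a solution in positive integers. Give the factors $R_{j1},R_{j2},R_{j3}$ the target values $\tau^*,1,y_j/\tau^*$. If every $Z_g$ equals the target of its factor, then $\widetilde P^+=\widetilde P^-$. By continuity, we can choose positive values $Z_g^*$, slightly above the target for upper copies and slightly below it for lower copies, such that (4) holds. Let $\tau_g^*\in(a_g,b_g)$ be the corresponding transfer values.

Take a large integer $Q$. Add single-choice ballots until the first-choice counts are
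$$F_{u_0}=F_v=\Big\lfloor\frac{Q}{1-\tau^*}\Big\rfloor,\qquad F_{u_j}=F_{u_0}+y_j,\qquad F_g=\Big\lfloor\frac{Q}{1-\tau_g^*}\Big\rfloor.$$
Since $(k-2)/(1-\tau^*)<k-1$, the profile now has fewer than $(k-1)Q$ ballots when $Q$ is large. Boost the filler until there are exactly $(k+1)(Q-1)$ ballots. The quota is then $Q$.

The filler wins first, and its ballots exhaust. Transfers into any leader are bounded by the size of the original profile, independently of $Q$. For large $Q$, the sources therefore win next, followed by the copies in order of index. By priority, $u_0$ wins before $v$. Groups 1 and 2 hold, and so does (3).

As $Q\to\infty$, every source transfer value tends to $\tau^*$, and each $\tau_g$ tends to $\tau_g^*$. By (3), every factor tends to its target. So Groups 3 and 4 hold for large $Q$, and Lemma B.1 shows that $p$ is elected.

This proves undecidability. A computable bound on the smallest successful strategy would let exhaustive search decide Boosting, so there is no such bound. ∎

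## Appendix C. Algorithmic Framework: Details

In this appendix, profiles $X$ may have nonnegative real multiplicities, and the quota $q>0$ is a separate parameter. The pair $(X,q)$ is *$\delta$-safe* if its count satisfies the following.

- In each winning round, the winner's tally exceeds $q$ and every other active tally by at least $\delta$.
- In each elimination round, all tallies are at most $q-\delta$, and the loser trails every other active candidate by at least $\delta$.

### C.1 Stability

**Lemma C.1.** *If $(X,q)$ is $\delta$-safe and $\|X-X'\|_1+(k+1)|q-q'|<\delta$, then $(X',q')$ has the same structure.*

*Proof.* Compare the two vectors of current weights, indexed by ballot type, for as long as the structures agree. An elimination does not change their $\ell_1$ distance.

At a win, let $P,P'$ be the vectors held by the winner, with totals $T,T'$ and transfer values $\tau,\tau'$. By symmetry assume $\tau\ge\tau'$. We have
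$$(\tau-\tau')T'=q'-q+(1-\tau)(T-T').$$
Therefore
$$\|\tau P-\tau'P'\|_1\le\tau\|P-P'\|_1+(\tau-\tau')T'\le\|P-P'\|_1+|q-q'|.$$
The distance thus stays at most $\|X-X'\|_1+k|q-q'|$. Every difference that decides the next round changes by less than $\delta$, so that round also agrees. ∎

### C.2 Creating slack

**Lemma C.2.** *Let $\delta>0$ and $\Delta=10n^5\delta$. For every $(X,q)$ there is $X'\ge X$ with $|X'|\le|X|+(k+1)\Delta$ such that $(X',q+\Delta)$ is $\delta$-safe and has the same structure as $(X,q)$.*

*Proof.* The count has at most $n-1$ rounds. For a winning round $r$, let $T_r,s_r,\tau_r$ be its tally, surplus and transfer value. A *run* is a maximal block of consecutive winning rounds. Call a winning round *low* if it, or an earlier round in its run, has surplus at most $q/n^3$.

When a winner has surplus at most $q/n^3$, the total excess of active tallies over $q$ is at most $q/n^2$, because the winner has the largest tally. This total cannot increase during a run. So every low round has $\tau_r\le1/n^2$. Every other winning round has $\tau_r>1/(2n^3)$.

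**New transfer values.** Put $e_r=(n-r)\delta$ for low rounds, and $e_r=n^2\delta+(n-r)\delta$ for other winning rounds. Then $\delta\le e_r\le2n^2\delta-\delta$. Within a run, $e_r$ drops by at least $\delta$ from each round to the next.

We will give the winner of round $r$ the tally $T_r+\Delta+e_r$, and hence the transfer value
$$\tau_r'=\frac{s_r+e_r}{T_r+\Delta+e_r}.$$
This lies between $\tau_r$ and $e_r/(\Delta+e_r)$, and the latter is below $1/(2n^3)$. Thus $\tau_r'\le1/n^2$ in low rounds, and $\tau_r'\le\tau_r$ in the other winning rounds.

**The added ballots.** We follow the old structure using the values $\tau_r'$, and write the later preferences of the added ballots as we go. Each active candidate's weight is kept in three parts:

- a *replica* of its old pile, with the same weight on each list of remaining active preferences;
- *stray* weight, whose later preferences are already fixed;
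- *free* weight, on added ballots whose lists so far end at this candidate.

Free weight may be split and extended as we wish, or left to exhaust.

At an elimination, the replica moves as in the old count. At a win with $\tau_r'>\tau_r$, the replica supplies the old transfers and an additional weight $(\tau_r'-\tau_r)T_r\le e_r$, which we declare stray. This happens only in low rounds and is the only source of stray weight. So the total stray weight never exceeds $n^2\delta$.

The movement of stray weight depends only on the old count and the values $\tau_r'$. We can therefore determine in advance the stray weight $u_r$ held by the winner of round $r$ when it wins.

Put $E=2n^2\delta$ and $K=3n^3\delta$, and allocate initial free weight as follows.

- The candidate eliminated in round $r$ gets $rK$.
- Each candidate still active when the count stops gets $nK$.
- The winner of round $r$ gets $\Delta+e_r-u_r$, less $E$ if an elimination precedes its run. In that case, the candidate eliminated just before the run passes it free weight $E$.

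These deliveries are possible because $K\ge nE$. Each winner then has the intended tally in its round.

It remains to maintain the replicas at a win with $\tau_r'\le\tau_r$. The outgoing replica falls short of the old transfers proportionally, by a total of $s_r-\tau_r'T_r$. The outgoing free weight is
$$\tau_r'(\Delta+e_r-u_r)=(s_r-\tau_r'T_r)+(e_r-\tau_r'u_r).$$
In a low round, $\tau_r'u_r\le\delta\le e_r$. In any other winning round, $u_r\le n^2\delta\le e_r$. So the free weight covers the shortfall. We extend the needed amount by the remaining preference lists of the old pile, in proportion. All unused free weight exhausts.

**Safety.** At the start of any round, an active candidate's new tally exceeds its old one by the following amount.

| Candidate | Increase |
|---|---|
| Eliminated in round $r$ | between $rK$ and $rK+n^2\delta$ |
| Active when the count stops | between $nK$ and $nK+n^2\delta$ |
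| Winner of round $r$, before its run | between $\Delta-3n^2\delta$ and $\Delta-\delta$ |
| Winner of round $r$, during its run | between $\Delta-3n^2\delta$ and $\Delta+e_r$; exactly $\Delta+e_r$ in round $r$ |

In an elimination round, all increases are at most $\Delta-\delta$, and the loser's increase is smallest by at least $\delta$. In a winning round, the winner's increase is at least $\Delta+\delta$ and is largest by at least $\delta$. Adding these bounds to the weak inequalities of the old count gives all the safety conditions. By induction, the actual count of the new profile follows the old structure, with transfer values $\tau_r'$.

The total added weight is at most $k(\Delta+2n^2\delta)+n^2K\le(k+1)\Delta$. ∎

### C.3 Proof of Theorem 5.1

Set $\delta=4n^2$, so that $\Delta=40n^7$. For an integer $\bar q$, consider the following question.

> Are there a real $q\in[1,\bar q]$ and a real vector $x\ge0$, supported on at most $n^2$ ballot types, such that $|V|+|x|\le(k+1)q$ and the count $(V+x,q)$ is $\delta$-safe and elects $p$?

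**A solution exists.** Let $Q^*$ be the quota after an optimal addition. Then
$$(k+1)(Q^*-1)\le|V|+\mathrm{OPT}<(k+1)Q^*.$$
Lemma C.2 gives a solution with $q=Q^*+\Delta$, apart from the condition on the support.

Fix its structure and transfer values. All tallies in all rounds, together with $|x|$, then form at most $n^2$ affine functions of $x$. By Carathéodory's theorem for cones, the same values are attained by a nonnegative vector with at most $n^2$ nonzero coordinates. Equal tallies give equal transfer values, so by induction this vector produces the same count. The answer is therefore yes for $\bar q=Q^*+\Delta$.

**Finding a solution.** Enumerate the supports and the structures that elect $p$. For each choice, introduce the transfer values as variables, with equations $(1-\tau_r)T_r=q$. The question becomes an existential sentence over the reals whose degree, number of variables and number of polynomials are bounded in terms of $n$. Such sentences can be decided in time $f(n)$ times a fixed polynomial in the bit length of the coefficients [18].

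Adding $|V|+1$ ballots $[p]$ always elects $p$, which bounds $Q^*$. Binary search therefore finds the least feasible $\bar q$, and it satisfies $\bar q\le Q^*+\Delta$. Further binary searches, fixing one coordinate at a time to a half-open unit interval, find $\lfloor q\rfloor$ and $\lfloor x\rfloor$ for some solution $(x,q)$.

**Rounding.** Put $q'=\lfloor q\rfloor+2$. Add the ballots $\lfloor x\rfloor$ to $V$, and then add empty ballots until the profile has size $(k+1)(q'-1)$. This is possible because $|V|+|x|\le(k+1)q$.

The resulting quota is $q'$, and the empty ballots affect no tally. Since
$$\|x-\lfloor x\rfloor\|_1+(k+1)|q-q'|\le n^2+2n<\delta,$$
Lemma C.1 shows that $p$ is elected. The number of added ballots is at most
$$(k+1)(Q^*+\Delta+1)-|V|\le\mathrm{OPT}+(k+1)(\Delta+2)\le\mathrm{OPT}+41n^8.\qquad∎$$
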